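# Decision-Blind Denoising of Graph-Smooth Costs Is Nearly Minimax for Packing and Matroid Problems

Claude

*Autonomous unpublished manuscript*

Noisy cost estimates are often smoothed before they enter an optimization problem, and recent work argues that the smoothing should be tuned to that problem. We ask how much any method can gain from such tuning. We assume independent sub-Gaussian noise and costs of bounded $p$-variation on an arbitrary known weighted graph. This covers total variation, Laplacian and Lipschitz smoothness.

We construct one denoiser, defined by convex programs of polynomial size, that never sees the feasible region. With high probability, for every feasible region at once, its plug-in regret is $O(\Gamma\log^3\bar n)$ times the minimax regret over all decision-aware policies under Gaussian noise. Here $\bar n$ equals the dimension $n$ when precisions are equal, and $\Gamma$ depends only on the region. We prove $\Gamma\le2$ for packing and covering problems, $\Gamma\le9$ for matroid bases, and $\Gamma\le3(m+1)\sqrt{S_{\max}}$ for convex blocks of size at most $S_{\max}$ linked by $m$ linear constraints.

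The factor $\Gamma$ cannot be removed. For Laplacian smoothness and standard Gaussian noise, the worst-case price of ignoring the feasible region is $\min\{\Gamma,n^{1/4}\}$ up to logarithms. The lower bound needs only one coupling variable.

*Key words:* Decision-aware learning. Minimax regret. Graph denoising. Small-data, large-scale regime.

---

## 1. Introduction

A planner holds one noisy measurement $Z_j=\mu_j+\xi_j$ for each of $n$ locations and wants to solve

$$\min_{x\in\mathcal X}\ \mu^\top x,\tag{1}$$

where $\mathcal X\subseteq[0,1]^n$ is nonempty and compact but possibly non-convex. Similar locations tend to have similar costs, so the planner smooths $Z$ before optimizing.

Gupta, Huang, and Rusmevichientong (2024), henceforth GHR, propose choosing the smoother by its downstream cost. In their study of speed humps, the bandwidth that minimizes mean squared error is too large for selecting the most dangerous locations. They conclude that the amount of smoothing should depend on the decision problem.

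A rough calculation supports this conclusion for a single bandwidth. Suppose the locations lie on a path, $\sum_j(\mu_{j+1}-\mu_j)^2\le\rho^2$, and we select $B$ of them. Averaging over windows of length $V$ gives total noise of about $B/\sqrt V$ and worst-case bias of about $\rho V\sqrt B$. The best window, $(B/\rho^2)^{1/3}$, depends on the budget.

The calculation leaves open whether knowledge of $\mathcal X$ is needed, or whether it only compensates for using one bandwidth everywhere. The answer determines whether an agency can publish one denoised map for many planners. We answer the question in the minimax sense, up to logarithms, for first-order smoothness on an arbitrary graph.

### 1.1. Our Contributions

All upper bounds assume the model of Section 2.

1. We construct a decision-blind denoiser whose regret is within a factor $O(\Gamma(\mathcal X)\log^3\bar n)$ of the decision-aware minimax regret, for all $\mathcal X$ simultaneously (Theorem 4.2). We impose no condition on the graph and none on solution stability.
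2. We bound $\Gamma(\mathcal X)$ for packing and covering problems, for matroid bases, and for convex problems that are weakly coupled by constraints (Theorem 5.1).
3. For Laplacian smoothness and standard Gaussian noise, we determine the worst-case price of decision-blindness up to logarithms (Theorem 6.1). One coupling *variable* can make it polynomial in $n$, whereas a fixed number of coupling *constraints* between bounded-size convex blocks cannot.
4. We show that the guarantee fails for general convex signal classes, and that no fixed affine smoother can replace our denoiser (Propositions 6.2 and 6.3).

### 1.2. Relationship to Prior Work

GHR compete with the best member of a given class of plug-in policies and do not assume that $\mu$ is smooth. We use smoothness and compete with all policies, so neither guarantee implies the other.

The closest minimax result we know is due to Koch et al. (2026). They show that linear smoothers are rate-optimal for unit-by-unit decisions, Hölder signals and quasi-uniform designs. At a polylogarithmic cost, we allow coupled decisions, spatially uneven smoothness and arbitrary graphs. Yang and Yuan (2026) treat general convex feasible regions, with a mean that is unrestricted or lies in a local ball. Hu, Kallus, and Mao (2022) show that estimate-then-optimize can do very well in well-specified large-sample models. The aim of one predictor for many decision problems is that of omniprediction (Gopalan et al., 2022), which concerns i.i.d. samples.

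Minimizing roughness subject to multiscale residual tests goes back to Nemirovski (1985); see also Grasmair, Li, and Munk (2018). On regular designs, one estimator can be nearly minimax for many norms (Donoho et al., 1995; Lepski, Mammen, and Spokoiny, 1997). Juditsky and Nemirovski (2020) design the tests for a given loss, and prove near-optimality when the signal set and the dual ball of the loss are spectratopes. For total variation, matching squared-error bounds are known for particular graphs such as grids and bounded-degree trees (Hütter and Rigollet, 2016; Sadhanala, Wang, and Tibshirani, 2016; Padilla et al., 2018).

Our new ingredient is a choice of tests that works on every graph and does not depend on the loss. The program that produces them is a variant of the spreading metrics of Even et al. (2000). The proofs also use exponential random shifts (Miller, Peng, and X u, 2013), disjoint test functions built from random partitions (Lee, Oveis Gharan, and Trevisan, 2014), hypercube priors (Assouad, 1983), and an $\ell_1$ analogue of volume sampling (Dereziński and Warmuth, 2018).

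## 2. Model

Let $n\ge2$ and $Z=\mu+\xi$.

**Assumption 2.1 (Noise).** *The $\xi_j$ are independent, and $\mathbb E e^{t\xi_j}\le e^{t^2/(2\nu_j)}$ for all $t$, where $\nu_j>0$ is known.*

Write $\langle a,b\rangle_\nu=\sum_j\nu_ja_jb_j$, with norm $\|\cdot\|_\nu$, and set

$$\bar n=\frac{\sum_j\nu_j}{\nu_{\min}},\qquad \ell=\log(4\bar n),\qquad \tau=3\sqrt\ell .$$

The map $\operatorname{clip}(a,t)$ truncates each coordinate of $a$ to $[-t,t]$. The symbols $\sigma_i$ denote signs, which are independent and uniform inside expectations. The constants $c,C>0$ are universal.

### 2.1. Signal and Policy Classes

Similarity is described by known symmetric weights $w_{jk}\ge0$, for example a kernel evaluated on the features of locations $j$ and $k$. Fix $p\in[1,\infty]$. For a symmetric array $a$ and a vector $\mu$, define

$$[a]_p=\big\|(w_{jk}a_{jk})_{j<k}\big\|_p,\qquad J_p(\mu)=\big[(|\mu_j-\mu_k|)_{jk}\big]_p .$$

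The class $\{J_p\le\rho\}$ is a total variation ball for $p=1$, a Laplacian ellipsoid for $p=2$, and a Lipschitz class for $p=\infty$.

A *denoiser* is a possibly randomized map $Z\mapsto T(Z)\in\mathbb R^n$. It is *decision-blind* if it does not depend on $\mathcal X$. Its plug-in policy $\hat x(T(Z))$ is the lexicographically smallest minimizer of $T(Z)^\top x$ over $\mathcal X$. Our upper bounds hold under any tie-breaking rule.

### 2.2. A Decision-Aware Minimax Benchmark

Let $\operatorname{Reg}(x,\mu)=\mu^\top x-\min_{x'\in\mathcal X}\mu^\top x'$. Our benchmark is

$$R^*(\mathcal X,\rho)=\inf_{x(\cdot)}\ \sup_{J_p(\mu)\le\rho}\ \mathbb E\operatorname{Reg}(x(Z),\mu),\qquad \xi_j\sim\mathcal N(0,1/\nu_j).$$

The infimum ranges over all randomized measurable policies. They may use $\mathcal X$, $\rho$ and unlimited computation.

Define the seminorm $\|a\|_{\mathcal X}=\max_{x,x'\in\mathcal X}a^\top(x-x')$. If $x^*$ solves (1), then $t^\top(\hat x(t)-x^*)\le0$. Hence

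$$\operatorname{Reg}(\hat x(t),\mu)\le\|t-\mu\|_{\mathcal X}.\tag{2}$$

## 3. A Multiscale Kernel Denoiser

Let $q=\min\{p,2\log n\}$. There are fewer than $n^2$ pairs, so

$$[a]_p\le[a]_q\le e\,[a]_p,\qquad 1\le q\le2\ell.\tag{3}$$

Let $\mathcal V=\{\nu_{\min},4\nu_{\min},16\nu_{\min},\dots,V_{\max}\}$, stopping at the first value that is at least $\sum_j\nu_j$. Then $|\mathcal V|\le\min\{\ell+1,\bar n\}$.

For each $V\in\mathcal V$, let $d^V$ solve

$$\min_{d\text{ a pseudometric on }\{1,\dots,n\}}\ [d]_q\quad\text{s.t.}\quad\sum_j\nu_j(1-d_{ij})_+^2\le\max\{V,\nu_i\}\quad\forall i.\tag{4}$$

This convex program has $O(n^2)$ variables and $O(n^3)$ constraints. It has a minimizer, because the discrete metric is feasible and distances can be truncated at $1$.

Define the triangular kernels and the multiscale norm

$$b_i^V(j)=(1-d^V_{ij})_+,\qquad \|a\|_{\rm ms}=\max_{i,\,V}\frac{|\langle b_i^V,a\rangle_\nu|}{\|b_i^V\|_\nu}.$$

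If $\nu_i\ge V$, the constraint forces $b_i^V=e_i$. In particular, $|a_i|\le\|a\|_{\rm ms}/\sqrt{\nu_i}$.

The denoiser has an adaptive form and a form for a known radius:

$$T^{\rm ad}(Z)\in\arg\min\{J_p(t):\|Z-t\|_{\rm ms}\le\tau\},\qquad T^\rho(Z)\in\arg\min\{\|Z-t\|_{\rm ms}:J_p(t)\le\rho\}.$$

In each case we take the minimizer of least Euclidean norm. Neither form uses $\mathcal X$, and the planner solves Problem (1) once.

### 3.1. A Heuristic Derivation

For a Lipschitz class, a triangular kernel is both a good smoother and the shape of a hardest perturbation, as in the theory of Donoho (1994). A general class $\{J_p\le\rho\}$ supplies no suitable metric, so Problem (4) chooses one. It finds the cheapest metric in which tents of height $V^{-1/2}$ are hard to detect.

Suppose an error vector is large on some set although its kernel averages are small. Its own increments then offer another way to separate the points of that set. Since $d^V$ is optimal, it cannot cost much more on that set than the error does. We can therefore cut the error into undetectable pieces while adding little roughness. No policy can learn the signs of those pieces. The next two lemmas make the cutting precise.

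### 3.2. Properties of the Kernels

Fix $V\in\mathcal V$ and drop it from the notation. Suppose $u\in\mathbb R^n$ satisfies

$$|\langle b_i,u\rangle_\nu|\le\tfrac12\sqrt V\,\|b_i\|_\nu\quad\forall i.\tag{5}$$

Let $f=\operatorname{clip}(u,2)-\operatorname{clip}(u,1)$ and $g_{jk}=\max\{|f_j|,|f_k|\}$.

**Lemma 3.1 (Local Cost of the Metric).** *Under (5), the entrywise product $gd$ satisfies $[gd]_q\le6q\,J_q(u)$.*

**Lemma 3.2 (Splitting into Undetectable Pieces).** *Under (5), there are random vectors $\psi_1,\dots,\psi_n$ with disjoint supports, and a random number $D\ge1$ with $\mathbb ED\le2$, such that*

$$f=2\ell\,\mathbb E\sum_i\psi_i,\qquad\|\psi_i\|_\nu\le D\sqrt V,\qquad J_q\Big(\sum_i\sigma_i\psi_i\Big)\le13qD\,J_q(u)\ \text{ for all signs.}$$

## 4. Bounding Regret by the Aggregation Constant

The feasible region enters our bound through one number.

**Definition 4.1 (Aggregation Constant).** *Let $\Gamma(\mathcal X)$ be the smallest $\Gamma\ge1$ such that every family of vectors $\psi_i$ with disjoint supports satisfies*

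$$\Big\|\sum_i\psi_i\Big\|_{\mathcal X}\le\Gamma\ \mathbb E\Big\|\sum_i\sigma_i\psi_i\Big\|_{\mathcal X}.$$

This constant is large when errors with coordinated signs do much more harm than errors with random signs.

**Theorem 4.2 (One Denoiser for All Feasible Regions).** *Suppose Assumption 2.1 holds. Fix any weights $w$, any $p\in[1,\infty]$, and any $\mu$ with $J_p(\mu)\le\rho$.*

*i) With probability at least $1-\bar n^{-2}$, simultaneously for all $\mathcal X$,*

$$\operatorname{Reg}\big(\hat x(T^{\rm ad}(Z)),\mu\big)\le\|T^{\rm ad}(Z)-\mu\|_{\mathcal X}\le3000\,\ell^3\,\Gamma(\mathcal X)\,R^*(\mathcal X,\rho).$$

*ii) For every $\mathcal X$,*

$$\mathbb E\operatorname{Reg}\big(\hat x(T^\rho(Z)),\mu\big)\le\mathbb E\|T^\rho(Z)-\mu\|_{\mathcal X}\le6000\,\ell^3\,\Gamma(\mathcal X)\,R^*(\mathcal X,\rho).$$

The proof never computes $R^*$. It turns the realized error of the denoiser into priors on which every policy has comparable regret, using the following bound.

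**Lemma 4.3 (Hypercube Bound for Coupled Decisions).** *Let $\psi_1,\dots,\psi_k$, with $k\le n$, be orthogonal for $\langle\cdot,\cdot\rangle_\nu$. Suppose $\|\psi_i\|_\nu\le\alpha:=1/(4\sqrt\ell)$, and $J_p(\sum_i\sigma_i\psi_i)\le\rho$ for all signs. Then, for every $\mathcal X$,*

$$\mathbb E\Big\|\sum_i\sigma_i\psi_i\Big\|_{\mathcal X}\le4R^*(\mathcal X,\rho).$$

Theorem 4.2 also applies to signal recovery. Call a norm *monotone* if it is nondecreasing in the absolute value of each coordinate. All weighted $\ell_r$ norms are monotone.

**Corollary 4.4 (Signal Recovery on Every Graph).** *Under Gaussian noise, for all $w$, $p$ and $\rho$, the worst-case expected error of $T^\rho$ over $\{J_p\le\rho\}$ is within a factor $6000\ell^3$ of the minimax error in every monotone norm.*

## 5. Bounds for Packing, Matroid, and Weakly-Coupled Problems

A region is a *packing* region if setting any coordinates of a feasible point to $0$ keeps it in $\operatorname{conv}\mathcal X$. It is a *covering* region if the same holds with $1$ in place of $0$. Knapsack, matching and independent set constraints give packing regions, and set cover constraints give covering regions.

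**Theorem 5.1 (Aggregation Constants).**

*i) Every packing or covering region has $\Gamma(\mathcal X)\le2$.*

*ii) If $\operatorname{conv}\mathcal X$ is the base polytope of a submodular function, then $\Gamma(\mathcal X)\le9$. This includes the bases of every matroid.*

*iii) Let $\mathcal X=\{x\in\prod_k\mathcal X^k:Ax\le b\}$, where $A$ has $m$ rows and each $\mathcal X^k$ is a compact convex set in at most $S_{\max}$ coordinates. Then $\Gamma(\mathcal X)\le3(m+1)\sqrt{S_{\max}}$.*

Parts i) and ii) allow any number of constraints. Part iii) is the weakly-coupled class of GHR when there are no coupling variables.

**Example 5.2 (Speed Humps and Spanning Trees).** Selecting exactly $B$ locations is a matroid base problem, and so is selecting a spanning tree. One denoised vector is therefore within $O(\ell^3)$ of minimax for every budget and every spanning tree problem on these costs.

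Our benchmark allows costs of either sign. For base problems, the bounds persist if the benchmark knows that all costs share a given sign. Indeed, $\mathbf 1^\top x$ is then constant on $\mathcal X$, so shifting the prior in Lemma 4.3 by a multiple of $\mathbf 1$ changes neither roughness nor regret.

## 6. When Is Decision-Awareness Unavoidable?

Throughout this section, $\xi\sim\mathcal N(0,I)$.

Take $p=2$ and $G\in[1,\infty]$. Let $\Pi_n(G)$ be the infimum of the numbers $\pi$ with the following property. For all $w$ and $\rho$, some decision-blind denoiser has worst-case expected plug-in regret over $\{J_2\le\rho\}$ at most $\pi R^*(\mathcal X,\rho)$, for every $\mathcal X$ with $\Gamma(\mathcal X)\le G$.

**Theorem 6.1 (The Price of Decision-Blindness).** *For $p=2$ and standard Gaussian noise,*

$$c\min\{G,(n/\log n)^{1/4}\}\le\Pi_n(G)\le C\min\{G\log^3n,\ n^{1/4}\log n\}.$$

The lower bound uses regions that become products of intervals once a single variable is fixed. On these regions, decision-aware cluster averaging beats every blind denoiser by the stated factor.

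Graph structure is also needed for Theorem 4.2.

**Proposition 6.2 (General Convex Signal Classes).** *For infinitely many $n$, there is a symmetric convex signal class with the following property. Every decision-blind denoiser has worst-case expected plug-in regret at least $cn^{1/8}$ times the minimax regret on some region $[0,1]^S\times\{0\}^{S^c}$.*

Finally, knowing $\mathcal X$ does not make up for being affine.

**Proposition 6.3 (Affine Plug-ins Are Insufficient).** *Let $p<\infty$ and $n\ge4^p$. There are $w$, $\rho$ and a packing region on which every fixed affine denoiser has worst-case expected plug-in regret at least $n^{1/(2p)}/100$. On the same instance, $T^\rho$ has worst-case expected plug-in regret $O(\log^{7/2}n)$.*

The affine map may depend on $\mathcal X$. The proposition does not cover data-driven selection among affine maps.

## 7. Conclusion

For graph-smooth costs, knowledge of the feasible region improves worst-case regret by at most a factor $O(\Gamma(\mathcal X)\log^3\bar n)$. This is polylogarithmic for packing, covering and matroid problems, and for convex problems with boundedly many coupling constraints and bounded block sizes. The gain can be polynomial when one decision switches many coordinates together.

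Our constants are large and we report no experiments, so tuning may still help at practical problem sizes. We also assume that the graph, the exponent $p$ and the precisions are known, and that the convex programs are solved exactly. Higher-order smoothness, correlated noise and the best power of the logarithm are not settled here.

---

## Appendix A: Background Results

**(A1) Contraction** (Ledoux and Talagrand, 1991, Section 4.2). For any seminorm and independent, symmetric, integrable real $Y_i$,

$$\mathbb E\Big\|\sum_iY_i\psi_i\Big\|\le\mathbb E\max_i|Y_i|\cdot\mathbb E\Big\|\sum_i\sigma_i\psi_i\Big\|.$$

**(A2) Khintchine's inequality** (Szarek, 1976). For every real vector $z$, $\mathbb E|\sum_i\sigma_iz_i|\ge\|z\|_2/\sqrt2$.

**(A3) Maxima.** If $Y_1,\dots,Y_N$ are centered sub-Gaussian with variance proxy $1$, then $\mathbb E\max_i|Y_i|\le\sqrt{2\log2N}$ and $\mathbb P(\max_i|Y_i|>t)\le2Ne^{-t^2/2}$.

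**(A4) The greedy formula** (Edmonds, 1970). Let $h$ be the support function of the base polytope of a submodular function $r$ with $r(\emptyset)=0$. Then $h(a)=\int_0^\infty r(\{j:a_j>t\})\,dt$ for $a\ge0$. Also, $h(a+t\mathbf 1)=h(a)+t\,r(\{1,\dots,n\})$ for all $a$ and $t$.

## Appendix B: Section 3 Proofs

### B.1. Proof of Lemma 3.1

We build a feasible perturbation of $d$ and compare objective values. We use the convention $0^0=1$.

**An auxiliary function.** Let $\chi$ be the odd function that equals $0$ on $[0,1]$, $(y-1)^q$ on $[1,2]$, and $1+q(y-2)$ on $[2,\infty)$. It is convex on $[0,\infty)$. Put

$$\theta_j=|f_j|^q=\min\{1,|\chi(u_j)|\},\qquad a_{jk}=|\chi(u_j)-\chi(u_k)|.$$

Then $a$ is a pseudometric. Bounding $\chi'$ between $u_j$ and $u_k$ gives the second inequality in

$$|\theta_j-\theta_k|\le a_{jk}\le q\,g_{jk}^{q-1}|u_j-u_k|.\tag{6}$$

For $y>0$ and every real $z$,

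$$|\chi(y)-\chi(z)|\ge\chi(y)\frac{y-z}{2y}.\tag{7}$$

There are four cases:

- For $z\ge y$, the right side is nonpositive.
- For $0\le z\le y$, use $\chi(z)\le\chi(y)z/y$.
- For $-y\le z\le0$, the left side is at least $\chi(y)$.
- For $z\le-y$, use $\chi(|z|)\ge\chi(y)|z|/y$.

**Tight constraints.** Suppose constraint $i$ of (4) is tight and $\theta_i>0$. Then $\|b_i\|_\nu^2\ge V$. Since $0\le b_i\le1$, condition (5) gives

$$|\langle b_i,u\rangle_\nu|\le\tfrac12\|b_i\|_\nu^2\le\tfrac12\langle b_i,\mathbf 1\rangle_\nu .$$

By symmetry assume $u_i>1$. Sum (7) with $y=u_i$ and $z=u_j$ against the weights $\nu_jb_i(j)$. This yields

$$\sum_j\nu_jb_i(j)a_{ij}\ge\chi(u_i)\frac{u_i-1/2}{2u_i}\langle b_i,\mathbf 1\rangle_\nu\ge\frac{\theta_i}4\langle b_i,\mathbf 1\rangle_\nu.\tag{8}$$

**The perturbation.** For $0<t<1$, give each pair the length

$$\lambda^t_{jk}=(1-tg_{jk}^q)\,d_{jk}+6t\,a_{jk}.$$

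Let $d^t\le\lambda^t$ be the resulting shortest-path pseudometric.

Consider a path from $i$ to $j$, and let $\theta^*$ be the largest value of $\theta$ on it. Its total $a$-length is at least $a_{ij}$. By (6), it is also at least $\theta^*-\theta_i$. Its $\lambda^t$-length is therefore at least

$$(1-t\theta^*)\min\{d_{ij},1\}+t(\theta^*-\theta_i)+5ta_{ij}\ \ge\ 1-b_i(j)+t(5a_{ij}-\theta_i).$$

Consequently,

$$\sum_j\nu_j(1-d^t_{ij})_+^2\le F_i(t):=\sum_j\nu_j\big(b_i(j)-t(5a_{ij}-\theta_i)\big)_+^2,\qquad F_i(0)=\|b_i\|_\nu^2 .$$

If $\theta_i=0$, then $F_i(t)\le F_i(0)$. If constraint $i$ is slack, it stays satisfied for small $t$. In the remaining case, (8) gives $F_i'(0)\le-\frac12\theta_i\langle b_i,\mathbf 1\rangle_\nu<0$. Hence $d^t$ is feasible for all small $t>0$.

**Comparing objectives.** Optimality of $d$ gives $[d]_q^q\le[\lambda^t]_q^q$ for small $t$. So the right derivative of $[\lambda^t]_q^q$ at $0$ is nonnegative. Together with (6) and Hölder's inequality, this gives

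$$[gd]_q^q\le6\sum_{j<k}w_{jk}^qd_{jk}^{q-1}a_{jk}\le6q\sum_{j<k}w_{jk}^q(g_{jk}d_{jk})^{q-1}|u_j-u_k|\le6q\,[gd]_q^{q-1}J_q(u).$$

The lemma follows. □

### B.2. Proof of Lemma 3.2

Let $S=\{i:f_i\ne0\}$, which we may assume is nonempty. If $\nu_i\ge V$, then $b_i=e_i$, and (5) gives $|u_i|\le1/2$. Hence every $i\in S$ has $\nu_i<V$ and $\|b_i\|_\nu^2\le V$.

For $i\in S$, let $X_i$ be independent exponential variables with rate $2\ell$. Define

$$\beta_i(j)=(X_i-d_{ij})_+,\qquad\gamma_i(j)=\Big(\beta_i(j)-\max_{k\in S\setminus\{i\}}\beta_k(j)\Big)_+,\qquad\psi_i(j)=f_j\gamma_i(j).$$

An empty maximum is $0$, and $\psi_i=0$ for $i\notin S$. The $\gamma_i$ have disjoint supports. Put $D=1+\sqrt{\bar n}\,(\max_iX_i-1)_+$. Then

$$\mathbb ED\le1+\sqrt{\bar n}\,\frac{ne^{-2\ell}}{2\ell}\le2 .$$

**The mean.** Fix $j\in S$. Since $\beta_j(j)=X_j>0$, almost surely exactly one $\gamma_i(j)$ is positive. Given the other variables, $\gamma_i(j)$ is the excess of $X_i$ over a nonnegative threshold. By memorylessness,

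$$\mathbb E\gamma_i(j)=\frac{\mathbb P(\gamma_i(j)>0)}{2\ell}.$$

Summing over $i$ gives $\mathbb E\sum_i\gamma_i(j)=1/(2\ell)$. This proves the first claim.

**The norms.** We have $|\psi_i|\le\beta_i\le b_i+(X_i-1)_+\mathbf 1$ and $\|\mathbf 1\|_\nu\le\sqrt{\bar nV}$. Hence $\|\psi_i\|_\nu\le D\sqrt V$.

**The roughness.** Let $h=\sum_i\sigma_i\gamma_i$, so that $|h_j|\le D$. We claim that $|h_j-h_k|\le2d_{jk}$.

Each $\beta_i$ is $1$-Lipschitz for $d$, so each $\gamma_i$ is $2$-Lipschitz. This proves the claim unless $j$ and $k$ lie in the supports of $\gamma_i$ and $\gamma_{i'}$ with $i\ne i'$. In that case,

$$|h_j-h_k|\le\gamma_i(j)+\gamma_{i'}(k)\le\beta_i(j)-\beta_{i'}(j)+\beta_{i'}(k)-\beta_i(k)\le2d_{jk}.$$

Since $|f_j-f_k|\le|u_j-u_k|$, we obtain

$$|f_jh_j-f_kh_k|\le D|u_j-u_k|+2g_{jk}d_{jk}.$$

Lemma 3.1 now gives $J_q(\sum_i\sigma_i\psi_i)\le(D+12q)J_q(u)\le13qD\,J_q(u)$. □

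## Appendix C: Section 4 Proofs

### C.1. Proof of Lemma 4.3

Use the prior $\mu=\sum_i\sigma_i\psi_i$ and Gaussian noise. By orthogonality, the variables $Y_i=\langle\psi_i,Z\rangle_\nu$ are independent and symmetric, and $\mathbb E[\sigma_i\mid Z]=\tanh Y_i$. Given $\sigma$, we have $Y_i\sim\mathcal N(\sigma_i\|\psi_i\|_\nu^2,\|\psi_i\|_\nu^2)$. By (A3),

$$\mathbb E\max_i|Y_i|\le\alpha^2+\alpha\sqrt{2\log2n}\le\tfrac12 .$$

Every symmetric integrable random vector $a$ satisfies $\mathbb E\min_{x\in\mathcal X}a^\top x=-\frac12\mathbb E\|a\|_{\mathcal X}$. The Bayes policy plugs in the posterior mean, so its expected regret is

$$\tfrac12\mathbb E\Big\|\sum_i\sigma_i\psi_i\Big\|_{\mathcal X}-\tfrac12\mathbb E\Big\|\sum_i\tanh(Y_i)\psi_i\Big\|_{\mathcal X}.$$

By (A1), this is at least $\frac14\mathbb E\|\sum_i\sigma_i\psi_i\|_{\mathcal X}$. The prior is supported on $\{J_p\le\rho\}$, so the Bayes regret is at most $R^*(\mathcal X,\rho)$. □

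### C.2. Proof of Theorem 4.2

Write $R^*=R^*(\mathcal X,\rho)$ and $\Gamma=\Gamma(\mathcal X)$. We first prove the deterministic implication

$$J_p(\delta)\le2\rho\ \text{ and }\ \|\delta\|_{\rm ms}\le2\tau\quad\Longrightarrow\quad\|\delta\|_{\mathcal X}\le3000\,\ell^3\Gamma R^*.\tag{9}$$

For $V\in\mathcal V$, let $\epsilon_V=4\tau/\sqrt V$. The vector $u=\delta/\epsilon_V$ satisfies (5). Let $f^V$ be the corresponding vector $f$, so that

$$\epsilon_Vf^V=\operatorname{clip}(\delta,2\epsilon_V)-\operatorname{clip}(\delta,\epsilon_V).$$

We have $2\epsilon_V=\epsilon_{V/4}$ and $\|\delta\|_\infty\le\epsilon_{\nu_{\min}}$. These differences therefore telescope:

$$\delta=\delta^0+\sum_{V>\nu_{\min}}\epsilon_Vf^V,\qquad\delta^0=\operatorname{clip}(\delta,\epsilon_{V_{\max}}).\tag{10}$$

Set $\kappa=1/(150\ell)$, and note that $4\tau\kappa\le\alpha$.

**The first term.** We have $\|\kappa\delta^0\|_\nu\le4\tau\kappa\le\alpha$ and $J_p(\kappa\delta^0)\le\rho$. Lemma 4.3, applied to this one vector, gives $\|\delta^0\|_{\mathcal X}\le600\ell R^*$.

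**The other terms.** Fix $V$ and one realization of the vectors in Lemma 3.2. The vectors $\tilde\psi_i=\kappa\epsilon_V\psi_i/D$ have disjoint supports, and $\|\tilde\psi_i\|_\nu\le4\tau\kappa\le\alpha$. By (3), for all signs,

$$J_p\Big(\sum_i\sigma_i\tilde\psi_i\Big)\le13q\kappa J_q(\delta)\le52e\,\ell\kappa\rho\le\rho .$$

Lemma 4.3 and Definition 4.1 give $\|\sum_i\tilde\psi_i\|_{\mathcal X}\le4\Gamma R^*$. Averaging over realizations,

$$\|\epsilon_Vf^V\|_{\mathcal X}\le2\ell\,\mathbb E\Big\|\epsilon_V\sum_i\psi_i\Big\|_{\mathcal X}\le2\ell\cdot\frac{\mathbb ED}{\kappa}\cdot4\Gamma R^*\le2400\,\ell^2\Gamma R^*.$$

The sum in (10) has at most $\ell$ terms, which proves (9).

**Part i).** There are at most $\bar n^2$ kernels. By (A3),

$$\mathbb P(\|\xi\|_{\rm ms}>\tau)\le2\bar n^2(4\bar n)^{-9/2}\le\bar n^{-2}.$$

Outside this event, $\mu$ is feasible in the definition of $T^{\rm ad}$. So $\delta=T^{\rm ad}(Z)-\mu$ satisfies the hypotheses of (9). The event does not depend on $\mathcal X$, and (2) bounds the regret.

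**Part ii).** The error $\delta=T^\rho(Z)-\mu$ always satisfies $J_p(\delta)\le2\rho$ and $\|\delta\|_{\rm ms}\le2\|\xi\|_{\rm ms}$. Apply (9) to $\delta/(1+\|\xi\|_{\rm ms}/\tau)$. By (A3), $\mathbb E\|\xi\|_{\rm ms}\le\tau$, and the result follows. □

### C.3. Proof of Corollary 4.4

Let $\mathcal X$ be a scaled and translated copy of the dual unit ball. Then $\|\cdot\|_{\mathcal X}$ is a multiple of the given norm, and $\Gamma(\mathcal X)=1$. By (2), $R^*(\mathcal X,\rho)$ is at most the minimax error in $\|\cdot\|_{\mathcal X}$. Apply Theorem 4.2 ii). □

## Appendix D: Proof of Theorem 5.1

Fix vectors $\psi_i$ with disjoint supports. Write $a=\sum_i\psi_i$, $a^\sigma=\sum_i\sigma_i\psi_i$ and $\|\cdot\|=\|\cdot\|_{\mathcal X}$.

**Part i).** Replacing $x$ by $\mathbf 1-x$ turns a covering region into a packing region with the same seminorm. For a packing region, let $N(v)=\max_{x\in\mathcal X}\sum_j|v_j|x_j$. Clearly $\|v\|\le2N(v)$.

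Restrict a maximizer in $N(v)$ to $\{j:v_j>0\}$ and to its complement. Both restrictions lie in $\operatorname{conv}\mathcal X$, so $N(v)\le\|v\|$. Since $N(a)=N(a^\sigma)$, we obtain $\|a\|\le2\|a^\sigma\|$.

**Part ii).** By (A4) and submodularity, $h(v\vee v')+h(v\wedge v')\le h(v)+h(v')$. The nonnegative function $\|v\|=h(v)+h(-v)$ satisfies the same inequality. The coordinatewise median of three vectors is $(v\wedge v')\vee((v\vee v')\wedge v'')$, so

$$\|\operatorname{med}(v,v',v'')\|\le\|v\wedge v'\|+\|v\vee v'\|+\|v''\|\le\|v\|+\|v'\|+\|v''\|.$$

Because the supports are disjoint, the median of three signed sums is the signed sum with the majority signs.

Let $F(t)$ be the expectation of $\|a^\sigma\|$ when the signs are independent and positive with probability $t$. Independently for each $i$, draw a triple of signs. With probability $3/4$, take a uniformly random ordering of $(+,+,-)$. Otherwise take $(-,-,-)$. Each entry is a fair sign, and the majority is positive with probability $3/4$. Hence $F(3/4)\le3F(1/2)$.

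Now use $(+,+,+)$ in place of $(-,-,-)$. Each entry is positive with probability $3/4$, and the majority is always positive. Hence $F(1)\le3F(3/4)\le9F(1/2)$.

**Part iii).** Choose $x,x'\in\mathcal X$ so that $y=x'-x$ satisfies $a^\top y=\|a\|$. Let $y^k$ equal $y$ on block $k$ and zero elsewhere, and put $c(v)=(v^\top y^k)_k$. Let the $m'\le m$ columns of $M$ form a basis of the row space of the matrix $[Ay^1\ Ay^2\ \cdots]$.

If $\|t\|_\infty\le1$ and $M^\top t=0$, then both points $\frac12(x+x')\pm\frac12\sum_kt_ky^k$ are feasible. Linear programming duality gives

$$\|v\|\ge\max\{t^\top c(v):\|t\|_\infty\le1,\ M^\top t=0\}=\min_z\|c(v)-Mz\|_1.\tag{11}$$

Choose a set $P$ of $m'$ rows with probability proportional to $|\det M_P|$. Define $Q_Pc=c-MM_P^{-1}c_P$, with $Q_Pc=c$ if $m'=0$.

By Cramer's rule, each nonzero entry $(k,j)$ of $MM_P^{-1}$, with $j\in P$, has absolute value $|\det M_{P-j+k}|/|\det M_P|$. For fixed $j$, each set of $m'$ rows equals $P-j+k$ for at most $m'$ pairs $(P,k)$. Thus $\mathbb E_P\|MM_P^{-1}c_P\|_1\le m'\|c\|_1$ for every $c$. Since $Q_PM=0$, inequality (11) yields

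$$\mathbb E_P\|Q_Pc(v)\|_1\le(m+1)\|v\|.\tag{12}$$

Fix $P$, and let $I$ index the $\psi_i$ whose supports meet a block in $P$. Then $|I|\le mS_{\max}$. By Cauchy–Schwarz and (A2),

$$\sum_{i\in I}|\psi_i^\top y|\le\sqrt{2mS_{\max}}\ \mathbb E_\sigma|y^\top a^\sigma|\le\sqrt{2mS_{\max}}\ \mathbb E_\sigma\|a^\sigma\|.$$

For $i\notin I$ we have $Q_Pc(\psi_i)=c(\psi_i)$. Each block meets at most $S_{\max}$ supports. Apply (A2) in each coordinate of $c$, and then Jensen's inequality over $(\sigma_i)_{i\in I}$:

$$\sum_{i\notin I}|\psi_i^\top y|\le\sum_{i\notin I}\|c(\psi_i)\|_1\le\sqrt{2S_{\max}}\ \mathbb E_\sigma\Big\|\sum_{i\notin I}\sigma_ic(\psi_i)\Big\|_1\le\sqrt{2S_{\max}}\ \mathbb E_\sigma\|Q_Pc(a^\sigma)\|_1 .$$

Add the last two displays, average over $P$, and use (12). This gives

$$\Gamma(\mathcal X)\le\sqrt{2S_{\max}}\,(\sqrt m+m+1)\le3(m+1)\sqrt{S_{\max}}.\qquad\square$$

## Appendix E: Section 6 Proofs

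We write $a(S)=\sum_{j\in S}a_j$ and $[n]=\{1,\dots,n\}$. A bar denotes the average of the coordinates.

### E.1. Proof of Theorem 6.1

**Upper bound.** The first term comes from Theorem 4.2 ii).

For the second, write $J_2(\mu)^2=\mu^\top\mathcal L\mu$. Let $P$ project onto the span of the orthonormal eigenvectors $v_k$ of $\mathcal L$ with eigenvalue at most $\rho^2/\sqrt n$. Take $T(Z)=PZ$.

The bias $a=(I-P)\mu$ has $J_2(a)\le\rho$ and $\|a\|_2\le n^{1/4}$. Lemma 4.3 applies to the single vector $\alpha n^{-1/4}a$. It also applies to the family $\alpha n^{-1/4}v_k$, whose signed sums have $J_2^2\le\alpha^2\rho^2$. By (A1) and (A3),

$$\mathbb E\|PZ-\mu\|_{\mathcal X}\le\frac{4n^{1/4}}\alpha\big(1+\sqrt{2\log2n}\big)R^*(\mathcal X,\rho).$$

Now apply (2).

**Lower bound.** Let $r=\min\{G,\frac15(n/\log n)^{1/4}\}$. We always have $\Pi_n(G)\ge1$, as the unit cube shows. So assume $r\ge8$, which forces $n\ge128$.

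Put $\eta=1/r$, $\rho=r$ and $w_{jk}=n^{-1/2}$, so that $J_2(\mu)=\|\mu-\bar\mu\mathbf 1\|_2$. Consider

$$\mathcal X_S=\{0,(1-\eta)\mathbf 1_S\}+[0,\eta]^n,\qquad\mathcal X_*=\{0\}\cup[1-\eta,1]^n .$$

For each of these regions, $\eta\|a\|_1\le\|a\|_{\mathcal X}\le\|a\|_1$. Hence $\Gamma\le r\le G$.

*Decision-aware policies.* We have $\|a\|_{\mathcal X_S}\le|a(S)|+\eta\|a\|_1$. The same bound holds for $\mathcal X_*$ with $S=[n]$.

Average $Z$ within $S$ and within its complement. The resulting error $\delta$ satisfies $\delta(S)=\xi(S)$ and $\mathbb E\|\delta\|_2\le r+\sqrt2\le2r$. By (2), each region has $R^*\le3\sqrt n$.

*A prior.* Let $s=r/\sqrt n$, $\mu=s(\frac12\mathbf 1-\sigma)$ and $S=\{j:\sigma_j=1\}$. Then $J_2(\mu)\le r$. Call $\sigma$ *balanced* if $|\sum_j\sigma_j|\le n/4$. By Chebyshev's inequality, this has probability at least $7/8$.

For balanced $\sigma$,

$$\mu(S)\le-\tfrac3{16}r\sqrt n,\qquad\mu([n])\ge\tfrac14r\sqrt n,\qquad\mu_j\ge-s/2 .$$

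Since $\eta\le1/8$, each of two mistakes then costs at least $r\sqrt n/8$. One is omitting the shift $(1-\eta)\mathbf 1_S$ in $\mathcal X_S$. The other is choosing a nonzero point of $\mathcal X_*$.

*Blind denoisers.* Let $\mathcal E$ be the event that $\sigma$ is balanced and $T=T(Z)$ makes neither mistake. On $\mathcal E$ we have $T(S)\le0$, and tie-breaking forces $T\ne0$. We also have

$$(1-\eta)T([n])\ge\eta\sum_j(-T_j)_+,$$

which implies $T([n])\ge\eta\|T\|_1/2$. Therefore

$$\sigma^\top T=2T(S)-T([n])\le-\eta\|T\|_1/2<0\quad\text{on }\mathcal E.\tag{13}$$

Given $Z$ and $T$, the $\sigma_j$ are independent with means $m_j=-\tanh(s(Z_j-s/2))$. By (A3), $\mathbb E\max_j|m_j|\le3s\sqrt{\log n}$.

Generate these signs as follows. Put $j$ in a set $H$ with probability $|m_j|$, and then set $\sigma_j=\operatorname{sign}(m_j)$. Otherwise use a fair sign. Inequality (13) requires $\sum_{j\notin H}\sigma_jT_j<0$ or $\sum_{j\in H}|T_j|\ge\eta\|T\|_1/2$. By symmetry and Markov's inequality,

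$$\mathbb P(\mathcal E)\le\tfrac12+6rs\sqrt{\log n}\le\tfrac12+\tfrac6{25}<\tfrac34 .$$

So with probability at least $1/8$, $\sigma$ is balanced and a mistake occurs. The two regrets thus sum to at least $r\sqrt n/64$ in expectation. For some fixed $\sigma$, one of the two regions has expected regret at least $r\sqrt n/128$. Since $R^*\le3\sqrt n$, we conclude that $\Pi_n(G)\ge r/384$. □

### E.2. Proof of Proposition 6.2

Let $N$ be a large prime, and identify the $n=N^2$ coordinates with $\mathbb F_N^2$. Put $k=\lfloor\sqrt N/3\rfloor$ and $\theta=\sqrt{k/N}$. Let $\mathcal S$ be the family of graphs of polynomials of degree less than $k$. Each has $N$ points, and two distinct graphs share fewer than $k$. Take the signal class $\operatorname{conv}\{\pm\theta\mathbf 1_S:S\in\mathcal S\}$.

On any $S\in\mathcal S$, every signal is within $\ell_1$ distance $\theta k$ of a constant. By (2), plugging in the average of $Z$ over $S$ has expected regret at most $\sqrt N+2\theta k\le2\sqrt N$ on $[0,1]^S\times\{0\}^{S^c}$.

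Now draw $S$ uniformly, and let $\mu=\pm\theta\mathbf 1_S$ with a fair sign. For $j\in S$, a blind plug-in sets $x_j=\mathbb I\{T_j(Z)<0\}$.

Fix $j$. Let $\mathbb P_\pm$ be the law of $Z$ given the sign and the event $j\in S$. Let $S,S'$ be independent and uniform among the $N^{k-1}$ graphs through $j$. For large $N$,

$$1+\chi^2\big(\mathbb P_\pm\,\|\,\mathcal N(0,I)\big)=\mathbb Ee^{\theta^2|S\cap S'|}\le e^{k^2/N}+N^{1-k}e^k\le\tfrac54 .$$

Each of $\mathbb P_\pm$ is therefore within total variation distance $1/4$ of $\mathcal N(0,I)$. So, given $j\in S$, the decision $x_j$ is wrong with probability at least $1/4$. The average regret is at least $\theta N/4$. For some $S$, the ratio to the minimax regret is thus at least $\sqrt k/8\ge cn^{1/8}$. □

### E.3. Proof of Proposition 6.3

Put $\rho=n^{1/(2p)}\ge2$, $\eta=\rho/n\le1/2$ and $w_{jk}=n^{-1/p}$. Take the packing region

$$\mathcal X=\tfrac12\{0,e_1,\dots,e_n\}+\eta\{0,1\}^n .$$

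Regret is the sum of the regrets in the two summands.

**The upper bound.** If $J_p(\mu)\le\rho$, Jensen's inequality gives $\|\mu-\bar\mu\mathbf 1\|_p\le2\rho$. Plug in $Z$ for the first summand and $\bar Z\mathbf 1$ for the second. By (2),

$$R^*\le\sqrt{2\log2n}+\eta\big(\sqrt n+2\rho n^{1-1/p}\big)\le\sqrt{2\log2n}+3 .$$

Theorems 4.2 and 5.1 now give the bound for $T^\rho$.

**The lower bound.** Suppose $T(Z)=LZ+l$ has worst-case expected regret below $\rho/100$. Its plug-in has $x_j=0$ when $T_j\ge0$. When $T_j<0$, it selects $j$ in the second summand.

Add the regrets at $\mu=\mathbf 1$ and $\mu=-\mathbf 1$. Some $j$ must satisfy

$$\mathbb P_{\mu=\mathbf 1}(T_j<0)+\mathbb P_{\mu=-\mathbf 1}(T_j\ge0)<\tfrac1{50}.$$

A standard Gaussian exceeds $2$ with probability greater than $1/50$. So row $L_j$ is nonzero, and $L_j^\top\mathbf 1\pm l_j>2\|L_j\|_2$.

The signal $\mu=\frac\rho2\mathbf 1-\rho e_j$ has $J_p(\mu)\le\rho$. At this signal,

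$$\mathbb ET_j=\big(\tfrac\rho2-1\big)L_j^\top\mathbf 1+(L_j^\top\mathbf 1+l_j)-\rho L_{jj}>0 .$$

Thus $x_j=0$ with probability at least $1/2$. In that case the first summand loses at least $\rho/4$. The expected regret is at least $\rho/8$, a contradiction. □
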